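# Optimal Quantum Speedups for Exact Multiproposal MCMC

Claude

*Autonomous unpublished manuscript*

**Abstract.** A step of multiproposal Markov chain Monte Carlo (MCMC) selects among $P$ proposals and classically costs $O(P)$ target evaluations. The quantum algorithm `QPMCMC2` of Lin et al. reproduces this step exactly. However, it must be given a bound $\mathcal L$ on target ratios, and its worst-case cost is of order $\mathcal L$ even with amplitude amplification. We show that the expected quantum query complexity of the exact step is
$$\Theta\Big(\min\Big\{\mathcal L,\ \sqrt{P\log(2+\mathcal L^2/P)},\ P\Big\}\Big).$$
Up to a constant, our algorithm is never slower than `QPMCMC2`, and its dependence on a large $\mathcal L$ is exponentially better. We then remove the need for $\mathcal L$. If the number of proposals is suitably randomized, and is at least $P$ with probability $1-\epsilon$, the step can be simulated exactly on every target with $O(\sqrt{P\log(1/\epsilon)})$ expected oracle calls, proposal generation included. This bound is also optimal. For Ising models, a cost exponential in the coupling and the graph degree becomes at most proportional to their square roots.

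## 1 Introduction

Multiproposal MCMC methods (Tjelmeland, 2004; Calderhead, 2014) draw $P$ candidate states at each iteration and choose among them and the current state. More candidates give better mixing, but on a serial classical machine the gain in spectral gap cannot exceed the added cost (Pozza and Zanella, 2024). Two quantum algorithms address this cost.

`QPMCMC` (Holbrook, 2023) combines the Gumbel-max trick with the minimum finding of Dürr and Høyer (1996). It uses $O(\sqrt P)$ target evaluations, but it generates all $P$ proposals, and its undetected failures break detailed balance.

`QPMCMC2` (Lin et al., 2023, Theorem 3.1) makes the selection exactly. Given a bound $\mathcal L$ on the target ratio between neighboring states, one run of its circuit succeeds with a probability $R\ge\mathcal L^{-2}$, and amplitude amplification gives the cost $O(R^{-1/2})$. Its authors point out two limitations: $\mathcal L$ may be unavailable, and $R$ may be exponentially small. Once $\mathcal L\ge P$, the worst-case guarantee is no better than the classical one.

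We improve this theorem in three ways. First, we give an exact algorithm with the optimal dependence on both $P$ and $\mathcal L$. Second, we show that $\mathcal L$ is unnecessary when the number of proposals is random, and that it is necessary for any speedup when that number is fixed. Third, we obtain exact speedups from an ordinary coherent sampler of the proposal distribution, without assuming cheap access in superposition to $P$ realized proposals.

Outside MCMC, the closest work concerns black-box state preparation and quantum rejection sampling (Grover, 2000; Ozols et al., 2013; Hamoudi, 2022). These methods sample from $P$ weights with $O(\sqrt P)$ queries, but they need a tight bound on the largest weight or allow a probability of error.

Several of our ingredients are established. Moving thresholds come from Dürr and Høyer (1996), random keys for proposal selection from Holbrook (2023), and random Grover iteration counts from Boyer et al. (1998). Exact searches for small solution counts and Chebyshev lower bounds come from Buhrman et al. (1999). Our contribution is to make the failure law of a quantum search exactly that of a classical one, and then to cancel the failures or absorb them into the Markov kernel.

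We illustrate the results on the phylogenetic Ising models of Lin et al. (2023).

## 2 Preliminaries

### 2.1 Multiproposal MCMC and the Tjelmeland correction

Let $\pi$ be a positive distribution on a finite set $\mathcal A$, accessible through $\pi^*\propto\pi$, and let $\bar q$ be a symmetric Markov kernel. From a state $\theta_0$, the *classical iteration* draws an offset $\bar\theta\sim\bar q(\theta_0,\cdot)$ and independent proposals $\theta_1,\dots,\theta_P\sim\bar q(\bar\theta,\cdot)$. It returns $\theta_i$ with probability
$$p_i=\frac{\pi^*(\theta_i)}{\sum_{j=0}^P\pi^*(\theta_j)},\qquad 0\le i\le P.\tag{1}$$
Write $K_P$ for its kernel, with $K_0=I$.

A *ratio bound* is a number $\mathcal L$ such that $\pi(y)/\pi(z)\le\mathcal L$ whenever $\bar q(z,y)>0$. By symmetry, these ratios are also at least $1/\mathcal L$. We put
$$n=P+1,\qquad \kappa=\mathcal L^2,\qquad w_i=\mathcal L\,\frac{\pi^*(\theta_i)}{\pi^*(\bar\theta)}\in[1,\kappa],\qquad R=\frac1{n\kappa}\sum_{i=0}^Pw_i.$$
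This $R$ is the success probability of `QPMCMC2`.

The Dirichlet form of a $\pi$-reversible kernel $K$ is $\mathcal E_K(f)=\frac12\sum_{x,y}\pi(x)K(x,y)(f(x)-f(y))^2$. We need the following monotonicity. See Laitinen and Vihola (2025) for such results on iterated importance resampling.

**Lemma 2.1.** *Each $K_m$ is $\pi$-reversible, and $\mathcal E_{K_m}(f)\le\mathcal E_{K_{m+1}}(f)\le\operatorname{Var}_\pi f$.*

*Proof.* Let $\theta_0\sim\pi$, and let $S_m$ consist of $\bar\theta$ and the multiset $\{\theta_0,\dots,\theta_m\}$. The joint mass function is $\pi(\theta_0)\prod_{i=0}^m\bar q(\bar\theta,\theta_i)$. Hence, given $S_m$, the input and output of the iteration are independent draws from (1). This gives reversibility and
$$\mathcal E_{K_m}(f)=\mathbb E\operatorname{Var}(f(\theta_0)\mid S_m)\le\operatorname{Var}_\pi f.$$
Given $S_m$, the proposal $\theta_{m+1}$ is independent of $\theta_0$. Since $S_{m+1}$ is a function of $(S_m,\theta_{m+1})$, the expected conditional variance cannot decrease with $m$. ∎

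### 2.2 Quantum operations

We use an oracle evaluating $\pi^*$ and one of two proposal oracles.

- The *indexed oracle* maps $|i\rangle|0\rangle$ to $|i\rangle|\theta_i\rangle$ for the realized proposals, which stay fixed throughout the iteration. Lin et al. assume this access, at the price of one proposal.
- The *sampling oracle* is a unitary that prepares a state whose measurement has law $\bar q(\bar\theta,\cdot)$. Any classical sampling circuit, run reversibly, provides one.

Let $\nu$ be the uniform law on the $n$ labels in the first case, and $\bar q(\bar\theta,\cdot)$ in the second. Given a function $a$ with values in $[0,1]$, computed from the target value, the circuit $U_a$ prepares $y\sim\nu$ coherently and rotates a flag so that it reads 1 with probability $a(y)$. The `QPMCMC2` circuit is $U_{w/\kappa}$.

A *call* is one use of $U_a$ or $U_a^\dagger$, possibly controlled, or one classical proposal or target evaluation. Apart from reflections and arithmetic, a call costs $O(1)$ uses of the oracles. As in Lin et al., rotations and real arithmetic are treated as exact. All implied constants are absolute.

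Write $u=\sum_y\nu(y)a(y)=\sin^2\varphi$, with $\varphi\in[0^\circ,90^\circ]$, and $|\psi\rangle=U_a|0\rangle$. The Grover operator $G$ uses two calls and rotates the plane spanned by the flagged and unflagged parts of $|\psi\rangle$ through $2\varphi$. We use three standard routines.

- **Find**$(a)$. If $u>0$, this returns $y$ with probability $\nu(y)a(y)/u$ in $O(u^{-1/2})$ expected calls, without knowledge of $u$ (Brassard et al., 2002, Theorem 3).
- **Test**$(a,m)$. This returns 1 with probability $\sin^2(m\varphi)$ in at most $m+2$ calls. For $m=2r+1$, measure the flag of $G^r|\psi\rangle$. For $m=2r$, measure $U_a^\dagger G^r|\psi\rangle$ and return 1 if the outcome is nonzero.
- **Polynomial coin.** If $g:[0,1]\to[0,1]$ is a polynomial of degree $d\ge1$, a coin of bias $g(u)$ costs $O(d)$ calls (cf. Rall and Fuller, 2023).

To justify the last routine, the Fejér–Riesz theorem gives $g(\sin^2\varphi)=|F(e^{2i\varphi})|^2$ for all real $\varphi$, with $\deg F\le d$. For any such polynomial bounded by 1 on the unit circle, $F(G)$ is a block of a circuit with $d$ controlled uses of $G$ (Motlagh and Wiebe, 2024). On the plane above, $G$ has eigenvalues $e^{\pm2i\varphi}$, so $\|F(G)\psi\|^2=g(u)$.

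We also use two facts about algorithms that query a string $b\in\{0,1\}^m$.

**(F1)** The probability of halting within $D$ queries with a given output is a polynomial in $b$ of degree at most $2D$ (Beals et al., 2001).

**(F2)** For $1\le\ell\le m$, there is an algorithm with $O(\sqrt{m\ell})$ queries that reports "all zero" with certainty if $b=0$, and with probability at most $2^{-\ell}$ otherwise (Buhrman et al., 1999).

## 3 Main Result: Optimal Exact Quantum Parallel MCMC

We state the results, explain their significance, and then give the algorithms and proofs. Define
$$\Gamma(P,\mathcal L)=\min\Big\{\mathcal L,\ \sqrt{P\log(2+\mathcal L^2/P)},\ P\Big\}.$$

**Theorem 3.1.**

*(a) Given the indexed oracle and a ratio bound $\mathcal L$, Algorithm 1 halts almost surely and returns label $i$ with probability exactly $p_i$. For every realization of the proposals, its expected number of calls is*
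$$O\Big(\min\Big\{R^{-1/2},\ \sqrt{P\log(2+\mathcal L^2/P)},\ P\Big\}\Big),\tag{2}$$
*and in particular is $O(\Gamma(P,\mathcal L))$.*

*(b) Suppose a quantum algorithm samples $K_P(\theta_0,\cdot)$ exactly on every instance with ratio bound $\mathcal L$, using at most $T$ expected target evaluations. Then $T+1=\Omega(\Gamma(P,\mathcal L))$.*

Part (a) has the same inputs as `QPMCMC2` and uses the same quantum registers. Part (b) allows full knowledge of $\bar q$, so it applies to both proposal oracles.

Letting $\mathcal L\to\infty$ shows that $K_P$ has no exact quantum speedup without a ratio bound. This obstruction disappears when the number of proposals is random.

**Theorem 3.2.**

*(a) Let $0<\epsilon\le1/2$. There is a random integer $N$, whose law depends only on $(P,\epsilon)$ and satisfies $\Pr(N\ge P)\ge1-\epsilon$, such that Algorithm 2 has exactly the kernel $Q=\mathbb E[K_N]$. The algorithm uses the sampling oracle, needs no ratio bound, and makes*
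$$O\big(\min\{\sqrt{P\log(1/\epsilon)},\,P\}\big)\tag{3}$$
*expected calls from every state. Moreover,*
$$Q\text{ is }\pi\text{-reversible},\qquad \mathcal E_Q(f)\ge(1-\epsilon)\,\mathcal E_{K_P}(f)\ \text{ for all }f.\tag{4}$$

*(b) Let $0\le\epsilon\le1/8$. If the kernel of a quantum algorithm satisfies (4) on every instance, and the algorithm uses at most $T$ expected target evaluations, then $T+1=\Omega(\min\{\sqrt{P\log(1/\epsilon)},P\})$.*

For a fixed number of proposals, the exponential improvement in $\mathcal L$ also survives without the indexed oracle.

**Theorem 3.3.** *Given the sampling oracle and a ratio bound $\mathcal L$, one can sample $K_P(\theta_0,\cdot)$ exactly with $O(\min\{\sqrt{P\log(2P\mathcal L)},P\})$ expected calls.*

By Theorem 3.1(b), this is optimal when $\mathcal L\ge P^c$ for a fixed $c>1/2$.

### 3.1 Significance

#### 3.1.1 Improvement in time complexity

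| Algorithm | Needs $\mathcal L$ | Kernel | Proposals | Cost |
|---|---|---|---|---|
| Classical | no | $K_P$ | all generated | $P$ |
| `QPMCMC` | no | approximates $K_P$ | all generated | $\sqrt P$ target evaluations |
| `QPMCMC2`, amplified | yes | $K_P$ | indexed oracle | $R^{-1/2}$, up to $\mathcal L$ |
| Theorem 3.1 | yes | $K_P$ | indexed oracle | (2), optimal |
| Theorem 3.2 | no | $\mathbb E[K_N]$ | sampling oracle | (3), optimal |
| Theorem 3.3 | yes | $K_P$ | sampling oracle | $\sqrt{P\log(2P\mathcal L)}$ |

For $\mathcal L\le\sqrt P$, Theorem 3.1 shows that amplified `QPMCMC2` is already optimal in the worst case. Beyond that point, the optimal cost grows only like the square root of a logarithm. At $\mathcal L=P$, both earlier exact methods have worst-case cost of order $P$, whereas the optimum is $\Theta(\sqrt{P\log P})$. An exact iteration with $o(P)$ calls exists precisely when $\log\mathcal L=o(P)$.

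#### 3.1.2 Improvement in effective sample size

For a nonconstant $f$, let $\operatorname{var}(f,K)$ be the asymptotic variance of its averages under $K$. The effective sample size per iteration is $\operatorname{ESS}(f,K)=\operatorname{Var}_\pi f/\operatorname{var}(f,K)$.

**Corollary 3.4.** *If $K_P$ is irreducible, the kernel of Theorem 3.2 satisfies $\operatorname{ESS}(f,Q)\ge\frac{1-\epsilon}{1+\epsilon}\operatorname{ESS}(f,K_P)$ for every nonconstant $f$.*

*Proof.* By (4), $Q$ is irreducible. For centered $f$ and an irreducible reversible $K$,
$$\operatorname{var}(f,K)+\operatorname{Var}_\pi f=2\langle f,(I-K)^{-1}f\rangle_\pi=2\sup_g\{2\langle f,g\rangle_\pi-\mathcal E_K(g)\}.$$
Thus (4) gives $(1-\epsilon)\operatorname{var}(f,Q)\le\operatorname{var}(f,K_P)+\epsilon\operatorname{Var}_\pi f$. Taking $g=f$ and using Lemma 2.1 gives $\operatorname{Var}_\pi f\le\operatorname{var}(f,K_P)$. ∎

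For fixed $\epsilon$, the effective sample size per call therefore exceeds that of the classical iteration by a factor $\Omega(\sqrt P)$, uniformly over targets and test functions.

### 3.2 Quantum search with an exact failure law

Let $\operatorname{Geom}(\lambda)$ be the geometric law on $\{0,1,\dots\}$ with mean $\lambda$. A classical search with $\operatorname{Geom}(\lambda)$ trials, each succeeding with probability $u$, fails with probability $1/(1+\lambda u)$. All our algorithms rest on reproducing this law exactly at square-root cost.

**Lemma 3.5.** *For $\lambda\ge1$, there is a routine $\operatorname{Search}(a,\lambda)$ whose output has the law*
$$\Pr(\bot)=\frac1{1+\lambda u},\qquad \Pr(y)=\frac{\lambda\,\nu(y)a(y)}{1+\lambda u}.$$
*It makes $O\big(\sqrt{\lambda/(1+\lambda u)}\big)$ expected calls, without knowledge of $u$.*

*Proof.* Put $r=\lceil\log_2\lambda\rceil$ and $\lambda_i=2^{i-r}\lambda$. Run the following stages in order, stopping when a test returns 1.

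- At stage 0, run $\operatorname{Test}(a,1)$ a $\operatorname{Geom}(\lambda_0)$ number of times.
- At stage $i=1,\dots,r$, choose $\rho\in(0,1)$ with $4\rho/(1-\rho)^2=\lambda_i$. Draw $D\in\mathbb Z$ with $\Pr(D=d)=\frac{1-\rho}{1+\rho}\rho^{|d|}$, and run $\operatorname{Test}(a,|D|)$.

If a test returns 1, then $u>0$, and we output $\operatorname{Find}(a)$. Otherwise we output $\bot$.

Stage 0 fails with probability $1/(1+\lambda_0u)$. At stage $i\ge1$, summing the geometric series gives
$$\mathbb E\cos(2D\varphi)=\frac{(1-\rho)^2}{1-2\rho\cos2\varphi+\rho^2}=\frac1{1+\lambda_iu}.$$
That stage therefore fails with probability
$$\mathbb E\cos^2(D\varphi)=\frac12+\frac1{2(1+\lambda_iu)}=\frac{1+\lambda_{i-1}u}{1+\lambda_iu}.$$
The product telescopes to $1/(1+\lambda u)$, which proves the output law.

Stage 0 costs $O(1)$, since $\lambda_0\le1$. Stage $i\ge1$ is reached with probability at most $2/(1+\lambda_iu)$. It costs $O(\sqrt{\lambda_i})$, because $\lambda_i\ge1$ and $\mathbb E|D|=2\rho/(1-\rho^2)\le\sqrt{\lambda_i}/2$. Splitting at $\lambda_i=1/u$ into two geometric sums gives
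$$\sum_{i=1}^r\frac{\sqrt{\lambda_i}}{1+\lambda_iu}=O\big(\min\{\sqrt\lambda,u^{-1/2}\}\big)=O\big(\sqrt{\lambda/(1+\lambda u)}\big).$$
The final Find contributes $\frac{\lambda u}{1+\lambda u}\,O(u^{-1/2})$, which obeys the same bound. ∎

### 3.3 The exact iteration and its time complexity

Algorithm 1 raises a threshold $\tau$ through the weights. Write
$$H=\{i:w_i>\tau\},\qquad h=|H|,\qquad W_\tau=\sum_i\min(w_i,\tau).$$
The algorithm never computes $h$ or $W_\tau$. When it detects nothing above the threshold, it samples from the truncated weights $\min(w_i,\tau)$. This alone would underweight any heavy labels it has missed. A second exit supplies exactly the missing mass, in proportion to $w_i-\tau$.

> **Algorithm 1 (exact selection).** Put $\ell=\lceil\log_2(2+\kappa/n)\rceil$ and $\Lambda=n\min\{\ell,n\}$.
>
> 1. If $\operatorname{Search}(w/\kappa,\Lambda)$ gives a label, return it.
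> 2. If $2\ell>n$, evaluate all weights and return a classical draw from (1).
> 3. Set $\tau\leftarrow w_0$ and repeat the following *round*.
>    - (i) Set $j\leftarrow\operatorname{Search}(1_H,n)$. Then run the *screen* described below.
>    - (ii) If the screen passes and $j=\bot$, run $\operatorname{Search}(1_H,n/\ell)$ $\ell$ times. If every run gives $\bot$, return $\operatorname{Find}(\min(w,\tau)/\tau)$.
>    - (iii) If the screen passes and $j\ne\bot$, toss $\ell$ coins of bias $2\ell/(\ell+h)$, one of bias $n/W_\tau$, and one of bias $(w_j-\tau)/(2^\ell n)$. If all show heads, return $j$.
>    - (iv) If $j\ne\bot$, set $\tau\leftarrow w_j$.

**The screen.** Run a fresh $\operatorname{Search}(1_H,n)$, and fail if it gives a label. Otherwise run $\operatorname{Test}(\gamma_i1_H,m_i)$ for $i=1,\dots,2\ell$, where
$$m_i=\big\lceil2\sqrt{n/i}\,\big\rceil,\qquad \gamma_i=(n/i)\sin^2(90^\circ/m_i)\le1.$$
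The screen passes if all these tests return 0. When $h=i$, the $i$th test has $\varphi=90^\circ/m_i$ and returns 1 with certainty. The passing probability $\alpha(h)$ thus satisfies
$$\alpha(0)=1,\qquad \alpha(h)=0\ \text{ for }1\le h\le2\ell,\qquad \alpha(h)\le\frac1{1+h}.\tag{5}$$
The tests together cost $O(\sqrt{n\ell})$.

**The coins.** Step (iii) requires $j\in H$ and a passed screen, so by (5) it is executed only when $h>2\ell$.

For the first kind of coin, collect a set $H'$ of $\ell$ distinct labels by repeating $\operatorname{Find}(1_H)$. This takes at most $2\ell$ expected draws. To toss a coin, draw again from $H$. Declare heads if the label is in $H'$. Otherwise declare tails with probability $1/2$, and repeat with probability $1/2$. The bias is
$$\frac{\ell}{\ell+(h-\ell)/2}=\frac{2\ell}{\ell+h}$$
whatever $H'$ is, and a toss takes at most two expected draws. Each draw costs $O(\sqrt{n/\ell})$, so the total cost is $O(\sqrt{n\ell})$.

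For the second kind, draw $i\leftarrow\operatorname{Find}(\min(w,\tau)/\tau)$ and declare heads with probability $1/\min(w_i,\tau)$. The bias is $n/W_\tau$. Since $\tau$ is one of the weights, $W_\tau\ge\tau$, and this Find costs $O(\sqrt n)$.

The last bias is a known number. It lies in $[0,1]$ because $2^\ell n\ge\kappa$.

*Proof of Theorem 3.1(a).*

**Output of one round.** By Lemma 3.5, $j$ is uniform on $H\cup\{\bot\}$. Given the past, the round returns label $i$ with probability
$$\frac{\alpha(h)}{1+h}\left[\Big(\frac\ell{\ell+h}\Big)^{\ell}\frac{\min(w_i,\tau)}{W_\tau}+\Big(\frac{2\ell}{\ell+h}\Big)^{\ell}\frac n{W_\tau}\,\frac{(w_i-\tau)_+}{2^\ell n}\right]
=\frac{\alpha(h)}{1+h}\Big(\frac\ell{\ell+h}\Big)^{\ell}\frac{w_i}{W_\tau}.$$
This is $w_i$ times a factor that does not depend on $i$. Steps 1 and 2 have the same property. Summing over all exits, the output law is (1), provided the algorithm halts almost surely.

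**Cost of the rounds.** The two searches in (i) cost $O(\sqrt{n/(1+h)})$. The rest of the screen and steps (ii) and (iii) cost $O(\sqrt{n\ell})$, and are reached with probability at most $1/(1+h)$. Given the past, a round therefore costs $O(\sqrt{n\ell/(1+h)})$ in expectation.

Define the potential $\Phi(h)=2-(1+h)^{-1/2}$, and set it to zero after termination. Order $H$ by decreasing weight, breaking ties arbitrarily. If $j$ is the $r$th element, the next value of $h$ is at most $r-1$. If $j=\bot$, then $h$ is unchanged. Since $\Phi$ is positive and increasing, its expected decrease in a round with $h\ge1$ is at least
$$\frac1{1+h}\sum_{r=1}^{h+1}r^{-1/2}-(1+h)^{-1/2}\ \ge\ \frac15(1+h)^{-1/2}.$$
Here we used $\sum_{r\le m}r^{-1/2}\ge\frac65\sqrt m$ for $m\ge2$, which follows by induction. A round with $h=0$ terminates with certainty and decreases the potential by 1.

The initial potential is below 2, so
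$$\mathbb E\sum_{\text{rounds}}(1+h)^{-1/2}\le10.$$
As $h<n$, the rounds halt almost surely. Their total expected cost is $O(\sqrt{n\ell})$.

**Total cost.** Whichever of steps 2 and 3 applies costs $O(\sqrt\Lambda)$. Step 1 has $u=R$, so the expected total is
$$O\Big(\sqrt{\frac\Lambda{1+\Lambda R}}+\frac{\sqrt\Lambda}{1+\Lambda R}\Big)=O\big(\min\{R^{-1/2},\sqrt\Lambda\}\big).$$
This is (2). Finally, $R\ge1/\kappa$ gives $R^{-1/2}\le\mathcal L$. ∎

### 3.4 Removing the ratio bound

Give each candidate $y$ an independent exponential *key* of rate $\pi^*(y)$. The candidate with the smallest key has law (1). A proposal $y$ beats a key $t$ with probability
$$a_t(y)=1-e^{-t\pi^*(y)}.$$
This lies in $[0,1]$ for every target, so it can drive the controlled rotation without a ratio bound. The keys themselves remain classical.

> **Algorithm 2 (no ratio bound).** Put $k=\lceil\log_2(1/\epsilon)\rceil$ and $\lambda=11P/k$. If $k>P$, run the classical iteration. Otherwise:
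>
> 1. Draw $\bar\theta\sim\bar q(\theta_0,\cdot)$. Set $y\leftarrow\theta_0$ and draw $t\sim\operatorname{Exp}(\pi^*(y))$.
> 2. Run the following *block* $k$ times.
>    - While $\operatorname{Search}(a_t,\lambda)$ gives a state $y'$, set $y\leftarrow y'$ and replace $t$ by a draw from $\operatorname{Exp}(\pi^*(y'))$ conditioned to be below $t$.
> 3. Return $y$.

*Proof of Theorem 3.2(a).* If $k>P$, take $N=P$. Suppose from now on that $k\le P$.

**Exactness.** Consider a classical scan of $\operatorname{Geom}(\lambda)$ keyed proposals that retains the best candidate seen so far. Before each proposal, the scan stops with probability $1-\beta$, where $\beta=\lambda/(1+\lambda)$.

From the retained pair $(y,t)$, one step stops with probability $1-\beta$, replaces $y$ by $y'$ with probability $\beta\nu(y')a_t(y')$, and otherwise changes nothing. The first stop or replacement therefore has exactly the law of $\operatorname{Search}(a_t,\lambda)$. Given a replacement, the new key has the conditional law used in the algorithm.

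Hence a block reproduces the scan. The $k$ blocks reproduce the classical iteration with $N=N_1+\dots+N_k$ proposals, where the $N_i$ are independent $\operatorname{Geom}(\lambda)$ variables.

**Number of proposals.** Each value of $(N_1,\dots,N_k)$ has probability at most $(1+\lambda)^{-k}$. Thus
$$\Pr(N<P)\le\binom{P-1+k}{k}(1+\lambda)^{-k}\le\Big(\frac{2eP}{k\lambda}\Big)^k\le2^{-k}\le\epsilon.$$
Lemma 2.1 now gives (4).

**Cost.** The function $u(t)=\sum_y\nu(y)a_t(y)$ is the continuous distribution function of a proposal's key. Its values at successive keys are therefore independent and uniform on $(0,1)$.

The $r$th proposal of a scan exists with probability $\beta^r$. If its value is $v$, it causes a replacement with probability at most $(1-v)^{r-1}$. Every search of a block except the first follows a replacement. By Lemma 3.5, the expected cost of a block, from any starting key, is at most a constant times
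$$\sqrt\lambda+\int_0^1\sum_{r\ge1}\beta^r(1-v)^{r-1}\sqrt{\frac\lambda{1+\lambda v}}\,dv=\sqrt\lambda+\int_0^1\Big(\frac\lambda{1+\lambda v}\Big)^{3/2}dv\le3\sqrt\lambda.\tag{6}$$
The total is $O(k\sqrt\lambda)=O(\sqrt{Pk})$. ∎

### 3.5 A fixed number of proposals from the sampling oracle

We first sample a slightly perturbed winner among $P$ proposals, and then cancel the perturbation with a rarely used classical step. Rare corrections of this kind are a known route from approximate to perfect sampling (see Göbel et al., 2024).

*Proof of Theorem 3.3.* Put $\ell=\lceil\log_2(n^3\kappa)\rceil$. If $\ell\ge P$, run the classical iteration. Otherwise draw the offset and condition on it. Let $K$ denote the conditional output law of the classical iteration.

**A polynomial.** Apply (F2) to $P-1$ bits. Let $\chi(h)$ be the probability of reporting "all zero" on a uniformly random string with $h$ ones. Then $\chi(0)=1$ and $\sigma:=\sum_{h\ge1}\chi(h)\le n2^{-\ell}$. The probability of this report on independent Bernoulli$(u)$ bits is
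$$\bar\chi(u)=\sum_{h=0}^{P-1}\chi(h)\binom{P-1}hu^h(1-u)^{P-1-h}.$$
By (F1), it has degree $O(\sqrt{P\ell})$.

Put $g(u)=\frac15(1+Pu)^2\bar\chi(u)$. For $u\in[0,1]$ and $v=(P-1)u$,
$$0\le5g(u)\le(1+2v)^2e^{-v}+n^22^{-\ell}\le16e^{-3/2}+1<5.$$
So $g$ has a polynomial coin.

**The perturbed winner.** Run one block of Algorithm 2 with $\lambda=P$, starting from $t=\infty$ and no retained state. If it yields a pair $(y,t)$, accept that pair with the coin $g(u(t))$, built from $U_{a_t}$. Repeat until a pair is accepted.

Relative to the law of one keyed proposal, the output of the block has sub-probability density
$$\mathbb E\big[N_1(1-u)^{N_1-1}\big]=\frac P{(1+Pu)^2},\qquad u=u(t).$$
After the coin, the density is $P\bar\chi(u)/5$. The $(h+1)$st best of $P$ keyed proposals has density $P\binom{P-1}hu^h(1-u)^{P-1-h}$. Hence a trial succeeds with probability $(1+\sigma)/5$. The accepted pair is distributed as the $(h+1)$st best of $P$, with $h$ drawn independently from $\chi/(1+\sigma)$. By (6), the expected cost is $O(\sqrt{P\ell})$.

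Compare the accepted key with a fresh key for $\theta_0$, and return the state with the smaller one. The output law is $(K+\sigma K')/(1+\sigma)$, where $K'$ is the law conditional on $h\ge1$. If $\sigma=0$, we are done.

**The correction.** Generate $P$ proposals classically. Given these, $K$ and $K'$ correspond to laws $p$ and $p'$ on the labels. Both can be sampled by drawing keys, at a cost of $O(P)$ calls in all.

Put $c=1/(n\kappa)$, so that $c\le p_i$ for all $i$ and $c\le1/2$. Draw $i\sim p$ and $i'\sim p'$ independently. If $i=i'$, reject with probability $c/p_i$, and otherwise accept $i$. Repeat with the same proposals until acceptance. One trial accepts $i$ with probability $p_i-cp_i'$. Averaging over the proposals, the output law is $(K-cK')/(1-c)$.

Use the correction with probability $\delta$ and the perturbed winner with probability $1-\delta$, where
$$\frac\delta{1-\delta}=\frac{\sigma(1-c)}{c(1+\sigma)}.$$
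The terms in $K'$ cancel, so the output law is exactly $K$. Since $\delta\le\sigma/c\le n^2\kappa2^{-\ell}\le1/n$, the correction adds $O(1)$ expected calls. The numbers $\chi(h)$ and $\delta$, and the angles of the polynomial coin, depend only on $(P,\mathcal L)$ and are computed once, without calls. ∎

### 3.6 Optimality

Say that an algorithm querying $b\in\{0,1\}^m$ *misses* unless it outputs a position $y$ with $b_y=1$.

**Lemma 3.6.** *Let $0<s_0\le1/2$. Suppose a quantum algorithm makes at most $T$ expected queries on $b=0$. Suppose also that, for every $s\in[s_0,1]$, it misses with probability at most $\eta$ on independent Bernoulli$(s)$ bits. Then*
$$4T+1\ge\frac{\ln(1/(2\eta))}{3\sqrt{s_0}}.$$

*Proof.* Let $f(s)$ be the probability of halting within $\lfloor2T\rfloor$ queries and missing. By (F1), with one extra factor $1-b_y$ for the output $y$, this is a polynomial of degree $d\le4T+1$. Markov's inequality gives $f(0)\ge1/2$, and $0\le f\le\eta$ on $[s_0,1]$.

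By Chebyshev's extremal inequality, a polynomial of degree $d$ bounded by $\eta$ on $[-1,1]$ is bounded by $\eta(\xi+\sqrt{\xi^2-1})^d$ at $\xi>1$. Rescaling, with $\xi=(1+s_0)/(1-s_0)$, gives
$$\frac12\le\eta\Big(\frac{1+\sqrt{s_0}}{1-\sqrt{s_0}}\Big)^d\le\eta\,e^{3d\sqrt{s_0}}.\qquad∎$$

Both lower bounds use one estimate. Suppose the current state has weight 1, and each of $P$ proposals independently has weight $\kappa$ with probability $s$ and weight 1 otherwise. With $B\sim\operatorname{Bin}(P,s)$, rule (1) selects a state of weight 1 with probability
$$\mathbb E\frac{P+1-B}{P+1-B+\kappa B}\le\Pr(B=0)+\frac{2P}\kappa\,\mathbb E\frac1{B+1}\le e^{-Ps}+\frac2{\kappa s}.\tag{7}$$
The last step uses $\mathbb E[1/(B+1)]\le1/((P+1)s)$.

*Proof of Theorem 3.1(b).* We may assume $\Gamma>40$, so that $P,\kappa>40$.

Let $\mathcal A$ be the disjoint union of $X=\{0,\dots,m\}$ and a set $Z$ of the same size. Let $\bar q(y,\cdot)$ be uniform on $y$ together with the opposite side. This kernel is symmetric. Set
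$$\pi^*=\mathcal L\text{ on }Z,\qquad \pi^*(0)=1,\qquad \pi^*(y)=\kappa^{b_y}\quad(1\le y\le m).$$
Then $\mathcal L$ is a ratio bound. The target oracle has matrix entries affine in $b$, so (F1) and Lemma 3.6 apply to target evaluations.

Start at $\theta_0=0$. With probability $1-o(1)$ as $m\to\infty$, independently of $b$, the proposals are distinct elements of $\{1,\dots,m\}$. On Bernoulli$(s)$ bits, an exact algorithm therefore misses with probability at most the right side of (7) plus $o(1)$, uniformly in $s$. There are two cases.

- If $\kappa\le e^8P$, take $s_0=20/\min\{P,\kappa\}$. For large $m$, Lemma 3.6 applies with $\eta=1/8$. It gives $T+1=\Omega(\sqrt{\min\{P,\kappa\}})=\Omega(\mathcal L)$.
- If $\kappa>e^8P$, put $v=\min\{\ln(\kappa/P),P/2\}\ge8$ and $s_0=v/P$. For $s\ge s_0$, the right side of (7) is at most $\frac54e^{-v}$. For large $m$, Lemma 3.6 applies with $\eta=2e^{-v}$. It gives $T+1=\Omega(\sqrt{Pv})$.

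In both cases $T+1=\Omega(\Gamma)$. ∎

*Proof of Theorem 3.2(b).* We may assume $P\ge5$. Take $\mathcal A=\{1,\dots,m\}$, $\bar q\equiv1/m$ and $\pi^*(y)=\kappa^{b_y}$, where $\kappa$ is now a free parameter. Let $S=\{y:b_y=1\}$. Since $\pi$ is constant off $S$, applying (4) to $1_S$ gives
$$\sum_{x\notin S}Q(x,S)\ge(1-\epsilon)\sum_{x\notin S}K_P(x,S).$$

Draw $x$ uniformly and query $b_x$. Output $x$ if $x\in S$, and a draw from $Q(x,\cdot)$ otherwise. This takes at most $T+1$ expected queries, and misses with probability at most
$$\epsilon+\frac1m\sum_{x\notin S}\big(1-K_P(x,S)\big).$$
As $m\to\infty$, the state $x$ and the proposals are distinct with probability $1-o(1)$. By (7), the average miss probability over Bernoulli$(s)$ bits is at most $\epsilon+e^{-Ps}+2/(\kappa s)+o(1)$.

Put $v=\min\{\ln(1/\epsilon),P/2\}\ge\ln8$ and $s_0=v/P$. For large $\kappa$ and $m$, Lemma 3.6 applies with $\eta=3e^{-v}$. Since $v-\ln6\ge v/8$, it gives $T+1=\Omega(\sqrt{Pv})$. ∎

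## 4 Case Study: Traits on a Phylogenetic Network

Lin et al. (2023) reconstruct ancestral traits on a network $\mathcal G$ with edge set $E$ and maximum degree $\Delta$. Their posterior is
$$\pi(\boldsymbol\sigma)\propto\exp\Big(J\sum_{(x,y)\in E}\boldsymbol\sigma_x\cdot\boldsymbol\sigma_y\Big),\qquad J>0,$$
with the observed spins held fixed. Their kernel $\bar q$ is uniform on the current configuration and its single-spin flips, so $\mathcal L=e^{2J\Delta}$ is a ratio bound.

The resulting worst-case guarantee for amplified `QPMCMC2` is $O(e^{2J\Delta})$ calls. Some exponential cost is inherent in that algorithm: whenever the offset is a local mode, every $w_i\le\mathcal L$, and so $R^{-1/2}\ge e^{J\Delta}$. Substituting $\mathcal L=e^{2J\Delta}$ into our theorems gives the following.

**Corollary 4.1.** *For this model, an exact step of $K_P$ costs*

- *$O(\min\{R^{-1/2},\sqrt{P(1+J\Delta)}\})$ expected calls with the indexed oracle, and*
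- *$O(\sqrt{P(\log 2P+J\Delta)})$ expected calls with the sampling oracle.*

*An exactly reversible step satisfying (4) costs $O(\sqrt{P\log(1/\epsilon)})$ expected calls, independently of $J$ and $\mathcal G$.*

This covers strong couplings and high-degree networks such as stars, which Lin et al. identify as the difficult cases for their method.

## 5 Discussion

Theorem 3.1 determines the quantum cost of an exact multiproposal step for every number of proposals and every ratio bound. Theorem 3.2 shows that the need for a ratio bound comes from fixing the number of proposals. Detailed balance does not require one.

These statements have three limits. The running times are expectations, and exactness refers to ideal rotations and arithmetic. The lower bounds concern black-box targets, so they do not exclude faster methods for structured models such as the Ising model. The gains are measured against the multiproposal chain, and whether a large $P$ is worthwhile still depends on the target.

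Two questions remain open. The first is the optimal cost of $K_P$ with the sampling oracle alone when $\mathcal L\le P^{1/2+o(1)}$, where Theorem 3.3 does not match the lower bound. The second is whether Lemma 3.5 gives exact speedups for other samplers that spend most of their time waiting for a rare acceptance.
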